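# Sharp Size Thresholds for Learning in Kolmogorov Numberings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine learns a function or a language succinctly if its conjectures settle on a correct program that is not much larger than the least correct program. Jain and Sharma showed that the effect of this requirement depends on the programming system. In particular, any effective list of size bounds becomes equivalent to strict minimality in a suitable system.

We determine how much of this dependence remains in Kolmogorov numberings, the systems of optimal program size. For functions, an increasing bound $g$ can be made equivalent to minimality if and only if $g(x)=O(x)$. For languages, this is possible if and only if $g(x)=x+O(x^\gamma)$ for some $\gamma<1$. In every Kolmogorov numbering, one constant factor increases the learning power of every recursive bound, and a factor $1+o(1)$ does not suffice. We also give a quantitative form of Jain and Sharma's characterization of minimal grammar identification and answer their open question.

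## 1 Introduction

A learner is shown more and more data about an unknown object and keeps revising its account of that object. It succeeds if the revisions stop at a correct account. In Gold's model [8] the learner is a machine and the accounts are programs. The object is either a computable function, standing for the results of experiments, or a recursively enumerable language, presented by positive examples.

A long account is of little use, so one may fix a recursive function $g$ and require the final program to be at most $g(x)$, where $x$ is the least correct program. The identifiable classes then form $g$-$\mathbf{Mex}_\psi$ for functions and $g$-$\mathbf{TxtMex}_\psi$ for languages, where $\psi$ is the programming system. For $g(x)=x$ we write $\mathbf{Min}_\psi$ and $\mathbf{TxtMin}_\psi$.

### 1.1 Dependence on the Programming System

Extending work of Freivalds [5], Chen [4], Kinber [11], and Case and Chi [3], Jain and Sharma [10] characterized the classes that belong to $\mathbf{TxtMin}_\psi$ for some $\psi$. They then showed how strongly these criteria depend on $\psi$. Given an r.e. sequence of non-decreasing bounds $g_i(x)>x$, one system separates each $g_i$ from $g_i-1$ (their Theorems 29 and 35). Another makes each $g_i$ equivalent to minimality (their Theorems 41 and 42). These results are the same for functions and for languages.

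Those constructions may inflate programs enormously. *Kolmogorov numberings* [13], into which every system translates with at most linear growth, exclude such inflation. The conclusion of [10] points out that some dependence persists in these numberings, by results of Freivalds [6].

Jain [9] later found an infinite class that is minimally identifiable in all Kolmogorov numberings. Freivalds and Jain [7] separated forms of minimal identification in every Kolmogorov numbering and compared these numberings with arbitrary acceptable ones. Ambainis, Case, Jain, and Suraj [1] obtained hierarchies for limiting recursive bounds, which lie beyond the bounds considered here.

### 1.2 Results

Our main result says exactly when the collapse theorems of [10] hold in a Kolmogorov numbering. Let $g_0,g_1,\ldots$ be an r.e. sequence of increasing recursive functions.

* **Functions (Theorem 12).** Some Kolmogorov numbering $\psi$ satisfies $g_i\text{-}\mathbf{Mex}_\psi=\mathbf{Min}_\psi$ for all $i$ if and only if there is a $c$ such that each $g_i(x)$ is eventually at most $cx$.
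* **Languages (Theorem 13).** Some Kolmogorov numbering $\psi$ satisfies $g_i\text{-}\mathbf{TxtMex}_\psi=\mathbf{TxtMin}_\psi$ for all $i$ if and only if there is a $\gamma<1$ such that each $g_i(x)$ is eventually at most $x+x^\gamma$.

Thus the parallel between the two learning tasks fails in optimal systems.

Theorem 8 gives a hierarchy that holds in every Kolmogorov numbering and for all recursive bounds at once. Its step is a constant factor, whereas the specially built systems of [10] achieve a step of one. Proposition 10 shows that the larger step is necessary.

Theorem 6 refines the characterization in [10] by determining how much programs must be inflated to make a given class minimally identifiable. Theorem 7 gives two classes, each minimally identifiable in some Kolmogorov numbering, that no single acceptable system serves. Theorem 21 settles the question at the end of Section 6 of [10].

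Sections 2 and 3 fix notation and collect tools. Sections 4, 5, and 6 contain the results.

## 2 Notation

We follow Rogers [12] for recursion theory. $N$ is the set of natural numbers, $\subset$ is proper inclusion, $\overset{\infty}{\forall}$ means "for all but finitely many", and $\emptyset'$ is the halting problem. A *bound* is a recursive function $h$ with $h(x)\ge x$ for all $x$. *Increasing* means strictly increasing, so $h(x)-x$ is non-decreasing for an increasing $h$.

Let $\eta$ and $\psi$ be effective lists of partial recursive functions. A *translation* of $\eta$ into $\psi$ is a recursive $\tau$ with $\psi_{\tau(i)}=\eta_i$ for all $i$. It is *linear* if $\tau(i)<K(i+1)$ for some integer $K$ and all $i$. The list $\psi$ is *acceptable* if every $\eta$ has a translation into it, and is a *Kolmogorov numbering* if every $\eta$ has a linear one. We fix a Kolmogorov numbering $\varphi$. Any $\psi$ into which $\varphi$ translates linearly is then a Kolmogorov numbering.

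$W^\psi_p$ is the domain of $\psi_p$, and $p$ is called a *grammar* for that set. $W_p^{\psi,s}\subseteq[0,s)$ is the part enumerated by time $s$. We write $W_p$ for $W_p^\varphi$. The least $\psi$-program for $f$ is $\min_\psi(f)$, and the least $\psi$-grammar for $L$ is $\min_\psi(L)$.

Let $P$ be a $\Pi_2$ condition $(\forall y)(\exists z)Q(y,z)$. The *copy of $\varphi_a$ guarded by $P$* is the program that, on input $x$, first finds witnesses $z$ for all $y\le x$ and then computes $\varphi_a(x)$. It computes $\varphi_a$ if $P$ holds and a finite function otherwise. The condition $W_a=W_b$ is $\Pi_2$, as is the negation of any condition r.e. in $\emptyset'$. When we construct a numbering, every position that is given no program computes the empty function.

## 3 Preliminaries

### 3.1 Learning Machines and Criteria

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose set of numbers, or *content*, is $L$. The initial segments of length $n$ of a function $f$ and a text $T$ are $f[n]$ and $T[n]$. When $\psi$ is understood, $T^q$ is a text for $W_q^\psi$ computed uniformly from $q$.

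A *learning machine* is a total computable map from finite sequences to $N$. Constructions that range over all machines actually range over all programs, including partial ones.

**Definition 1** [8] $\mathbf M$ *identifies* a recursive function $f$ in $\psi$ if $\mathbf M(f[n])$ converges to a $\psi$-program for $f$. It *identifies* $L$ in $\psi$ if, for every text $T$ for $L$, $\mathbf M(T[n])$ converges to a $\psi$-grammar for $L$. $\mathbf{TxtEx}$ consists of the language classes identified by a single machine.

**Definition 2** [5, 4, 3] Identification is *within* the bound $h$ if the final output is always at most $h(\min_\psi(f))$, respectively $h(\min_\psi(L))$. The classes so identified by a single machine form $h$-$\mathbf{Mex}_\psi$, respectively $h$-$\mathbf{TxtMex}_\psi$. For the identity bound we write $\mathbf{Min}_\psi$ and $\mathbf{TxtMin}_\psi$. The unions over all bounds do not depend on the acceptable system $\psi$ and are written $\mathbf{Mex}$ and $\mathbf{TxtMex}$.

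### 3.2 Basic Tools

A sequence $\sigma$ with content in $L$ *stabilizes* $\mathbf M$ on $L$ if $\mathbf M(\sigma)$ is defined and no extension with content in $L$ produces a different output. Let $\mathbf M^*(L)$ be the output on the least such sequence, if there is one. Stabilization on $W_a$ is decidable in $\emptyset'$. Hence $\mathbf M^*(W_a)$ is partial recursive in $\emptyset'$, uniformly in $\mathbf M$ and $a$.

The following facts are known. Parts (a) and (b) are used in [10], and (c) is the locking sequence lemma of Blum and Blum [2].

**Lemma 3**

(a) Suppose $\mathbf M$ identifies a class within some bound. Then $\mathbf M$ can be changed so that it converges to minimal programs on any given finitely many members, with all final outputs remaining correct and none increasing.

(b) If $\mathbf M$ identifies $\mathcal L$ in $\psi$ and converges to the minimal grammar on every infinite member, then $\mathcal L\in\mathbf{TxtMin}_\psi$.

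(c) If $\mathbf M$ identifies $L$, then $\mathbf M^*(L)$ is defined and is the final output of $\mathbf M$ on some text for $L$.

*Proof of (a) and (b).* For (a), only finitely many final outputs are possible on the given members. Replace each by the equivalent minimal program, using a table.

For (b), output the least $p\le\mathbf M(T[n])$ for which $W_p^{\psi,n}$ is the content of $T[n]$. Output $\mathbf M(T[n])$ if there is none. Each wrong grammar passes this test only finitely often, and the minimal grammar of a finite target passes it from some point on. ∎

**Lemma 4** Let $P_0,P_1,\ldots$ be uniformly recursive sets. One can recursively assign to each $n$ at most one $j$, with $n\in P_j$, so that every $j$ with $P_j$ infinite is assigned to infinitely many $n$.

*Proof.* Treat $n=0,1,\ldots$ in turn. Find the least unserved pair $\langle j,k\rangle\le n$ with $n\in P_j$, if any. Assign $j$ to $n$ and declare the pair served. Each pair is passed over in favor of smaller ones only finitely often. ∎

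## 4 Strictly Minimal Identification

Theorem 16 of [10] says that $\mathcal L\in\mathbf{TxtMin}_\psi$ for some acceptable $\psi$ exactly when $\mathcal L\in\mathbf{TxtEx}\cap\mathbf{TxtLSR}$. We recall the latter notion and add a measure of the size of $\psi$.

**Definition 5**

(a) [3] A *standardizer* for $\mathcal L$ is a recursive function $\mathrm{St}$ such that each $L\in\mathcal L$ has a $\varphi$-grammar $m_L$ with $\lim_s\mathrm{St}(i,s)=m_L$ whenever $W_i=L$. We write $\mathcal L\in\mathbf{TxtLSR}$ if, for some standardizer and some recursive $v$, $\mathrm{St}(i,\cdot)$ takes at most $v(i)$ values whenever $W_i\in\mathcal L$.

(b) A system $\psi$ has *cost* $O(h)$ if some translation $\tau$ of $\varphi$ into $\psi$ satisfies $\tau(i)=O(h(i))$.

**Theorem 6** *Let $h$ be a non-decreasing bound with $h(x)>x$ for all $x$. The following are equivalent.*

1. *$\mathcal L\in\mathbf{TxtMin}_\psi$ for some $\psi$ of cost $O(h)$.*
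2. *$\mathcal L\in(c\cdot h)\text{-}\mathbf{TxtMex}_\varphi$ for some $c$.*
3. *$\mathcal L\in\mathbf{TxtEx}$, and $\mathcal L$ has a standardizer with $\mathrm{card}\{\mathrm{St}(i,s)\mid i\le n,\ s\in N\}=O(h(n))$.*

*Proof of Theorem 6.* For $1\Rightarrow2$, translate the outputs linearly into $\varphi$.

For $2\Rightarrow3$, let $\mathbf M$ witness 2. By the limit lemma, some recursive $\mathrm{St}(i,s)$ converges to $\mathbf M^*(W_i)$ whenever that value is defined. Replace values above $c\,h(i)$ by $0$. By Lemma 3(c), the result is a standardizer. It takes at most $c\,h(n)+1$ values on the indices $i\le n$.

For $3\Rightarrow1$, we use the guarded copies of [5, 10], but let many indices share them. Put
$$I_k=\{i\mid h(i)\le2^k\},\qquad V_k=\{\mathrm{St}(i,s)\mid i\in I_k,\ s\in N\}.$$
Then $\mathrm{card}(I_k)\le2^k$ and $\mathrm{card}(V_k)\le c2^k$ for some integer $c$.

Divide $N$ into consecutive zones, zone $k$ having length $(c+1)2^k$. Its first $c2^k$ positions are given to the members of $V_k$ as they are enumerated. A position given to $m$ holds the copy of $\varphi_m$ guarded by "$\mathrm{St}(m,s)=m$ for infinitely many $s$". The remaining positions hold plain copies of the $\varphi_i$ with $i\in I_k$. Each $\varphi_i$ has a plain copy below $4(c+1)h(i)$, so the resulting $\psi$ has cost $O(h)$.

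For $L\in\mathcal L$, let $p$ be the least position given to $m_L$. It is a grammar for $L$. It precedes every plain copy that enumerates $L$, because $i\in I_k$ and $W_i=L$ imply $m_L\in V_k$. If $L$ is infinite, any guarded copy that enumerates $L$ was given to $m_L$, so $p=\min_\psi(L)$.

If $\mathbf M$ identifies $\mathcal L$ in $\varphi$, then $\mathrm{St}(\mathbf M(T[n]),n)$ converges to $m_L$. From this value we find $p$ in the limit. Lemma 3(b) completes the proof. ∎

The characterization in [10] follows by letting $h$ vary. Every acceptable system has cost $O(h)$ for some $h$, and condition 3 implies membership in $\mathbf{TxtLSR}$. Conversely, given $\mathrm{St}$ and $v$, freeze $\mathrm{St}(i,\cdot)$ once it has taken $v(i)+1$ values and use $h(n)=\sum_{i\le n}(v(i)+1)$. The case $h(x)=x+1$ characterizes minimal identifiability in some Kolmogorov numbering.

Corollary 26 of [10] gives two systems with different $\mathbf{TxtMin}$ classes. The next theorem gives two Kolmogorov numberings whose powers no system combines.

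**Theorem 7** *There are classes $\mathcal L_0,\mathcal L_1$, each minimally identifiable in some Kolmogorov numbering, such that no acceptable $\psi$ has both in $\mathbf{TxtMin}_\psi$.*

*Proof of Theorem 7.* Let $\mathcal L_i$ consist of the languages $L$ that have exactly one even element, say $2\langle e_0,e_1\rangle$, and satisfy $L=W_{e_i}$. This class is in $\mathbf{TxtEx}$. A standardizer outputs $0$ until an even element appears and then outputs the corresponding $e_i$. So Theorem 6 applies with $h(x)=x+1$.

Suppose $\mathbf M_i$ minimally identifies $\mathcal L_i$ in $\psi$ for $i=0,1$. By the double recursion theorem, we may use $e_0,e_1$ while enumerating $W_{e_0}$ and $W_{e_1}$. Both sets start as $F=\{2\langle e_0,e_1\rangle\}$. We also build sequences $\sigma_0,\sigma_1$, initially empty, and keep a clock $t$ that advances at each test.

At stage $s$, do the following for $i=0$ and then for $i=1$. Put $a_i=4s+2i+1$ into $W_{e_i}$ and extend $\sigma_i$ to have content $F\cup\{a_i\}$. Append pauses until $q_i=\mathbf M_i(\sigma_i)$ satisfies $W^{\psi,t}_{q_i}=F\cup\{a_i\}$. When both waits are over, add $a_0,a_1$ to $F$ and to both sets.

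If a wait never ends, $\mathbf M_i$ fails on the finite language $W_{e_i}\in\mathcal L_i$. Otherwise both sequences grow into texts for one language in $\mathcal L_0\cap\mathcal L_1$. At every stage $q_0\ne q_1$, since $a_0$ has appeared in $W^\psi_{q_0}$ before a time at which it is absent from $W^\psi_{q_1}$. So the two machines cannot both converge to the minimal grammar. ∎

## 5 Nearly Minimal Identification

### 5.1 A Hierarchy in Every Kolmogorov Numbering

**Theorem 8** *For every Kolmogorov numbering $\psi$ there is a $c$ such that, for every bound $h$,*
$$h\text{-}\mathbf{Mex}_\psi\subset(c\cdot h)\text{-}\mathbf{Mex}_\psi\quad\text{and}\quad h\text{-}\mathbf{TxtMex}_\psi\subset(c\cdot h)\text{-}\mathbf{TxtMex}_\psi.$$
*The separating classes consist of functions that are zero almost everywhere, respectively of the graphs of such functions.*

We prove a more flexible statement, which is needed again in Section 5.2. A *task* is a tuple $(b,e,\mathbf M_1,\ldots,\mathbf M_{2b})$ with $b\ge1$. A *schedule* recursively assigns at most one task to each $n$.

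The proof uses a counting idea from the work on minimal identification in Kolmogorov numberings [6, 9, 7]. Most values of $f(0)$ leave only boundedly many short candidate programs, so one machine can be devoted to each candidate.

**Lemma 9** *For every Kolmogorov numbering $\psi$ and every schedule there are positive integers $b,c$ with the following property. Let $g$ and $h=\varphi_e$ be bounds, where $g$ is non-decreasing or $g=c\cdot h$. Suppose that, for all machines $\mathbf M_1,\ldots,\mathbf M_{2b}$, infinitely many $n$ receive the task $(b,e,\mathbf M_1,\ldots,\mathbf M_{2b})$ and satisfy*
$$\mathrm{card}\{x<b2^n\mid g(x)<c\,h(x)\}<2^{n-1}.\tag{1}$$
*Then some class of almost everywhere zero functions is in $g\text{-}\mathbf{Mex}_\psi-h\text{-}\mathbf{Mex}_\psi$. The corresponding statement holds for their graphs and $\mathbf{TxtMex}$.*

*Proof of Lemma 9.* We treat functions first and write $\theta_p=\psi_p$.

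Suppose $n$ receives $(b,e,\mathbf M_1,\ldots,\mathbf M_{2b})$. For each $t\in[2^n,2^{n+1})$, enumerate
$$Q_t=\{q<b2^n\mid\theta_q(0)=t\}$$
without repetition as $q_1,q_2,\ldots$, and compute $H_r=\varphi_e(q_r)$. The construction for $t$ has levels $r=1,\ldots,2b$. Level $r$ carries a *name*, which is initially $2q_r$. Let $\sigma_0$ be the one-term sequence $t$.

**begin** {Stage $s$}

Let $r=1+(s\bmod 2b)$. If $q_r$ and $H_r$ are not found within $s$ steps, put $\sigma_{s+1}=\sigma_s0$. Otherwise do the following for $m=1,2,\ldots$ until $\sigma_{s+1}$ is defined.

1. Level $r$ *announces* $\sigma_s0^m$ under its present name.
2. If, within $m$ steps, $\mathbf M_r$ outputs a number greater than $H_r$ on some $\sigma_s0^j$ with $j\le m$, put $\sigma_{s+1}=\sigma_s0^m$.
3. Otherwise, if $m$ steps show that $\sigma_s0\subseteq\theta_p$ for some $p\le H_r$, put $\sigma_{s+1}=\sigma_s1$ and rename level $r$ as $2p+1$.

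**end** {Stage $s$}

A program used in step 3 disagrees with all later sequences. Hence names never recur, and each level is renamed finitely often. The announcements of one level under one name form a chain.

Let $\zeta_t=\bigcup_s\sigma_s$. Let $\eta_{r,u}$ be the union of the announcements of level $r$ under name $u$ in the construction for $t=\theta_{\lfloor u/2\rfloor}(0)$. These functions are empty where no construction applies. Take linear translations into $\psi$: $\tau$ for $\zeta$, with constant $K$, and $\tau_r$ for $(\eta_{r,u})_{u\in N}$, with constant $K_r$. Put
$$b=2K,\qquad c=4\max\{K_r\mid 1\le r\le2b\}.$$

Let $\mathbf A_r$ read $t=f(0)$, simulate the construction for $t$, and output $\tau_r$ of the current name of level $r$. Let $\mathcal C_r$ be the class of almost everywhere zero functions that $\mathbf A_r$ identifies within $g$. Suppose for a contradiction that each $\mathcal C_r$ with $r\le2b$ is identified within $h$ by some $\mathbf M_r$. Choose $n\ge1$ that receives the resulting task and satisfies (1).

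The $2^n$ sets $Q_t$ are disjoint. Fewer than $2^{n-1}$ of them have more than $2b$ elements, fewer than $2^{n-1}$ meet the set in (1), and at most one contains $0$. Fix a $t$ with none of these properties. Every name $u$ of level $r$ is at most $2H_r+1$, so
$$\tau_r(u)<K_r(2H_r+2)\le cH_r\le g(q_r).\tag{2}$$

*Case 1: Every stage ends.* Then $f=\zeta_t$ is total and almost everywhere zero. Since $\tau(t)<b2^n$, we have $\min_\psi(f)=q_r$ for some $r\le2b$. Almost all stages of level $r$ end in step 2. So $\eta_{r,u}=f$ for its final name $u$, and $f\in\mathcal C_r$ by (2). But $\mathbf M_r$ outputs numbers above $h(q_r)$ infinitely often on $f$, a contradiction.

*Case 2: Stage $s$, at level $r$, never ends.* Then $f=\sigma_s0^\infty$ equals $\eta_{r,u}$ for the current name $u$. Step 3 never applies, so $\min_\psi(f)>H_r\ge q_r$. Either assumption on $g$ now gives $cH_r\le g(\min_\psi(f))$, and so $f\in\mathcal C_r$. Step 2 never applies, so almost all outputs of $\mathbf M_r$ on $f$ are at most $H_r$. These outputs are wrong, a contradiction.

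For languages, let $\theta_p(x)$ be the first $y$ for which $\langle x,y\rangle$ appears in $W^\psi_p$. Present a sequence $\sigma$ to the machines as $\langle0,\sigma(0)\rangle,\langle1,\sigma(1)\rangle,\ldots$. Let $\tau$ and $\tau_r$ produce grammars for the graphs of $\zeta_t$ and $\eta_{r,u}$. Every grammar $p$ for the graph of $f$ has $\theta_p=f$, and $\mathbf A_r$ can read $f(0)$ from any text. The same argument therefore applies. ∎

*Proof of Theorem 8.* Use a schedule that assigns every task infinitely often, and take $g=c\cdot h$. The larger of the constants for functions and for languages serves both. ∎

In no Kolmogorov numbering can the factor be lowered to $1+o(1)$.

**Proposition 10** *Let $\psi$ be a Kolmogorov numbering and let $v$ be a positive recursive function with $v(y)/y\to0$. There is a non-decreasing bound $h$ such that $h$ and $h+v\circ h$ give the same $\mathbf{Mex}_\psi$ classes and the same $\mathbf{TxtMex}_\psi$ classes.*

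*Proof of Proposition 10.* Choose a recursive sequence $y_1,y_2,\ldots$ with $y_{k+1}>y_k+v(y_k)$ and $\sum_{j\le k}v(y_j)\le y_k/k$. Let $d_0<d_1<\cdots$ list the union of the intervals $(y_k,y_k+v(y_k)]$. Translate $(\psi_{d_n})_{n\in N}$ into $\psi$ with $\tau(n)<K(n+1)$. If $d_n$ lies in the $k$-th interval and $k\ge K$, then $\tau(n)<y_k$.

Let $h(x)$ be the least $y_k\ge x$ with $k\ge K$. Replacing each such output $d_n$ by $\tau(n)$ turns identification within $h+v\circ h$ into identification within $h$. ∎

Theorem 8 also shows that the costs in Theorem 6 form a hierarchy. The case of linear $h$ belongs to the comparison of acceptable and Kolmogorov numberings studied in [7], and we claim no novelty for it.

**Corollary 11** *If $g,h$ are as in Theorem 6 and $g(x)/h(x)\to\infty$, then some language class is minimally identifiable at cost $O(g)$ but not at cost $O(h)$.*

*Proof.* Take a class in $(c\cdot g)\text{-}\mathbf{TxtMex}_\varphi-g\text{-}\mathbf{TxtMex}_\varphi$. By Lemma 3(a), it lies in no $(c'\cdot h)\text{-}\mathbf{TxtMex}_\varphi$. Apply Theorem 6. ∎

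### 5.2 The Threshold for Function Inference

**Theorem 12** *Let $g_0,g_1,\ldots$ be an r.e. sequence of non-decreasing bounds. The following are equivalent.*

1. *Some Kolmogorov numbering $\psi$ satisfies $(\forall i)[g_i\text{-}\mathbf{Mex}_\psi=\mathbf{Min}_\psi]$.*
2. *$(\exists c)(\forall i)(\overset{\infty}{\forall}x)[g_i(x)\le cx]$.*

*Proof of Theorem 12.* Suppose 2 fails, and let $\psi$ be a Kolmogorov numbering. Apply Lemma 4 to the triples $(i,k,\text{task})$, associating with each the set
$$P_{i,k}=\{n\ge2\mid g_i(2^{n-2})\ge k2^n\}.$$
This gives a schedule. Take $b,c$ from Lemma 9 and put $k=bc$.

Some $g_i$ satisfies $g_i(x)>8kx$ for infinitely many $x$. For such an $x\geq1$, the $n$ with $2^{n-3}<x\le2^{n-2}$ lies in $P_{i,k}$, so this set is infinite. If $n\in P_{i,k}$, then $g_i(x)\ge cx$ throughout $[2^{n-2},b2^n)$. Thus (1) holds with $h$ the identity, and Lemma 9 gives $g_i\text{-}\mathbf{Mex}_\psi\ne\mathbf{Min}_\psi$.

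Now suppose 2 holds with an integer $c\ge1$. Put $A=2c+1$ and let zone $n$ be $[A^n,A^{n+1})$. Its last $A^n$ positions hold the $\varphi_a$ with $a<A^n$. This makes $\psi$ a Kolmogorov numbering.

To fill its first $A^n$ positions, enumerate the nonempty finite sequences that are initial segments of some $\varphi_a$ with $a<A^n$. List each sequence once, after its prefixes. If a new sequence extends the present value of a position in use, extend that value. Otherwise give the sequence a fresh position.

The values in use are always the maximal sequences listed so far. They are pairwise incompatible, so $A^n$ positions suffice. By the pigeonhole principle, a total function is computed at one of these positions if and only if it equals some $\varphi_a$ with $a<A^n$. That position is unique.

For a recursive $f$, take the least $n$ with $\min_\varphi(f)<A^n$. Then $f$ has exactly one $\psi$-program below $2cA^n$, and this program is below $2A^n$. So the only program for $f$ that is at most $c\cdot\min_\psi(f)$ is the minimal one. Lemma 3(a) gives 1. ∎

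### 5.3 The Threshold for Language Learning

The analog of Theorem 12 for languages is false. The correct statement is the following.

**Theorem 13** *Let $g_0,g_1,\ldots$ be an r.e. sequence of increasing bounds. The following are equivalent.*

1. *Some Kolmogorov numbering $\psi$ satisfies $(\forall i)[g_i\text{-}\mathbf{TxtMex}_\psi=\mathbf{TxtMin}_\psi]$.*
2. *$(\exists\gamma<1)(\forall i)(\overset{\infty}{\forall}x)[g_i(x)\le x+x^\gamma]$.*

Taking $g_i(x)=x+\lceil x^{1-1/(i+2)}\rceil$ gives the next corollary. For functions, by Theorem 12, even the bound $1000x$ may add no power.

**Corollary 14** *For every Kolmogorov numbering $\psi$ there is a rational $\gamma\in(0,1)$ with $\mathbf{TxtMin}_\psi\subset\lambda x.[x+\lceil x^\gamma\rceil]\text{-}\mathbf{TxtMex}_\psi$.*

*Proof of Theorem 13, $2\Rightarrow1$.* The construction treats a language in one of two ways. If it has few short $\varphi$-grammars, no other grammar for it will lie near its minimal $\psi$-grammar. If it has many, we use them to keep the first several machines from identifying it nearly minimally.

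Assume $\gamma>0$. Choose a rational $\varepsilon\in(0,1-\gamma)$ and an integer $\Delta$ with $\varepsilon(\Delta-1)>1$. Given $n$, put $m=\lceil2^{\varepsilon n}\rceil$. For all large $n$ there are sets $\Gamma(a)\subseteq\{1,\ldots,m\}$, for $a<2^n$, each of size at most $\Delta$, such that
$$\mathrm{card}\Big(\bigcup_{a\in Z}\Gamma(a)\Big)\ge\mathrm{card}(Z)\quad\text{whenever }\mathrm{card}(Z)\le n.\tag{3}$$
This is the usual random construction of an expander. If each $a$ makes $\Delta$ independent uniform choices, then (3) fails with probability at most $\sum_{j=1}^n\big(2^nm(n/m)^\Delta\big)^j$, which tends to $0$. Suitable sets can then be found by exhaustive search.

Let $\Gamma_k(Z)$ be the set of elements of $\bigcup_{a\in Z}\Gamma(a)$ that exceed $k$. Call $Z$ *$k$-deficient* if $\mathrm{card}(\Gamma_k(Z))<\mathrm{card}(Z)$. A *$k$-obstacle* is a $k$-deficient set that is minimal under inclusion.

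Put $D=\lfloor2^n/(m+1)\rfloor$. Fix $n_0$ such that, for all $n\ge n_0$, (3) can be met and $D\ge((\Delta+3)2^{n+1})^\gamma$. Let $\mathbf M_0,\mathbf M_1,\ldots$ list all programs for machines.

**begin** {Definition of $\psi$ on zone $n\ge n_0$}

Zone $n$ is $[(\Delta+3)2^n,(\Delta+3)2^{n+1})$. It contains the following segments, in this order. Each segment except the last is followed by $D$ empty positions.

1. The *front* has one position for each $a<2^n$. It holds the copy of $\varphi_a$ guarded by two conditions: more than $n$ numbers $a'<2^n$ satisfy $W_{a'}=W_a$, and for no $j<n$ is $\mathbf M_j^*(W_a)$ defined and equal to this position.
2. For $k=1,\ldots,m$, *block $k$* has one position for each $a$ with $k\in\Gamma(a)$. It holds the copy of $\varphi_a$ guarded by the following condition: there is a $k$-obstacle $Z$ such that $a$ is the least member of $Z$ with $k\in\Gamma(a)$, and $W_{a'}=W_a$ for all $a'\in Z$.
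3. The last segment holds plain copies of the $\varphi_a$ with $a<2^n$.

**end** {Definition of $\psi$ on zone $n$}

All guards are $\Pi_2$. The segments and gaps take at most $(\Delta+3)2^n$ positions, so they fit in the zone. The plain copies make $\psi$ a Kolmogorov numbering.

Let $L$ be an infinite r.e. language. Take the least $n\ge n_0$ for which $G=\{a<2^n\mid W_a=L\}$ is nonempty. Then $p=\min_\psi(L)$ lies in zone $n$.

**Claim 15** *If $\mathrm{card}(G)\le n$, then $p$ lies in a block and is the only grammar for $L$ in that block.*

*Proof.* No position of the front enumerates $L$. Let $k$ be least such that $G$ includes a $k$-deficient set. It exists because $G$ is $m$-deficient, and $k\ge1$ by (3). No block before block $k$ contains a grammar for $L$.

A $k$-obstacle $Z\subseteq G$ is not $(k-1)$-deficient, so it has a member $a$ with $k\in\Gamma(a)$. It therefore gives exactly one grammar for $L$ in block $k$. All grammars for $L$ in that block arise in this way.

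It remains to show that $Z$ is unique, which we do by the circuit elimination argument of matroid theory. Suppose $Z'\subseteq G$ is another $k$-obstacle. Then $Z\cap Z'$ is not $k$-deficient, and hence
$$\mathrm{card}(\Gamma_k(Z\cup Z'))\le(\mathrm{card}(Z)-1)+(\mathrm{card}(Z')-1)-\mathrm{card}(Z\cap Z')=\mathrm{card}(Z\cup Z')-2.$$
So $Z\cup Z'$ is $(k-1)$-deficient, contrary to the choice of $k$. ∎

Now let $\mathbf M_j$ identify $\mathcal L$ within $g_i$. For all but finitely many infinite $L\in\mathcal L$, we have $n>j$ and $g_i(p)\le p+D$. Consider such an $L$.

Suppose $\mathrm{card}(G)>n$. At most $n$ positions of the front have the form $\mathbf M_{j'}^*(L)$ with $j'<n$, so some position of the front enumerates $L$. Thus $p$ is in the front. By Lemma 3(c), $\mathbf M_j^*(L)$ is a grammar for $L$ that is at most $p+D$, so it is in the front too. It is a copy of some $\varphi_a$ with $W_a=L$, and its guard is false. This contradicts the infinitude of $L$.

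Hence $\mathrm{card}(G)\le n$. By Claim 15, $\mathbf M_j$ converges to $p$ on every text for $L$. Parts (a) and (b) of Lemma 3 now give $\mathcal L\in\mathbf{TxtMin}_\psi$. ∎

### 5.4 Necessity of the Language Threshold

For the other direction we force a numbering to use more small grammars than it has. We first isolate the counting step as a game. Games of a related kind appear in the study of enumeration complexity by Solovay [15], Vereshchagin [16], and Shekhovtsov and Zakharov [14]. We use none of their results.

The game is played with *tokens*, each holding a set of *markers*. A *request* names $k$ tokens and creates a new marker. Each named token receives that marker and all markers held by the other named tokens. The request then gets an *answer*, subject to one rule:

> $(*)$ The answer to an earlier request may be repeated only if one of the named tokens holds the marker of that earlier request.

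**Lemma 16** *From $k\ge1$ one can compute an even number $w(k)$ and a strategy that, from any position of $w(k)$ tokens, obtains $w(k)/2$ different answers with finitely many requests.*

*Proof of Lemma 16.* With $k$ tokens we can obtain one answer. Suppose a strategy obtains $m$ different answers with $w$ tokens, where $\beta=m/w<1/2$. We always stop it as soon as it has $m$ different answers. We construct a strategy with a better ratio.

Put $n_i=w^{k-i}(w-m)^i$ for $0\le i\le k$. Arrange $kn_0$ tokens in $n_0$ rows of length $k$, and make one request on each row. By $(*)$, the rows receive different answers. Declare all rows *live*.

In phase $i=1,\ldots,k$ there are $n_{i-1}$ live rows. From each, take one token that has not yet joined a team. Divide these tokens into teams of size $w$ and run the given strategy on each team. The phase produces at most $\beta n_{i-1}$ different answers. So at least $n_i$ live rows have not had their answer repeated. Keep exactly $n_i$ such rows live.

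After phase $k$, the number of tokens in no team is $kn_0-\sum_{i<k}n_i$, a multiple of $w$. Form teams from these too, and run the strategy on each. These tokens hold no marker of a live row, so they cannot obtain the answer of a live row.

Every token joins exactly one team. By $(*)$, different teams get different answers, $\beta kn_0$ in all. The rows still live supply $n_k$ further answers. The new ratio is
$$\beta+\frac{(1-\beta)^k}{k}\ \ge\ \beta+\frac{2^{-k}}{k}.$$
Finitely many repetitions bring the ratio to at least $1/2$. Running two disjoint copies makes the number of tokens even. ∎

*Proof of Theorem 13, $1\Rightarrow2$.* Suppose $\psi$ witnesses 1 and that 2 fails.

**Parameters.** For an integer $b\ge1$, put $E=4b+1$ and define
$$u_0=1,\qquad \ell_\rho=\rho u_\rho/2,\qquad w_\rho=w(2^{\ell_\rho}),\qquad u_{\rho+1}=w_\rho u_\rho.$$
Let $u=u_E$, $\ell=\ell_E$ and $R=8buE$. These numbers depend only on $b$. Given also $n$, put
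$$S=2^n,\qquad B=bS,\qquad x_0=\lfloor S/R\rfloor,\qquad D=\lceil S^{1-1/(2\ell)}\rceil.$$
Cut $[x_0,B)$ into consecutive *blocks* of length $D$, the last possibly shorter. There are at most $m=bS^{1/(2\ell)}+1$ blocks.

Apply Lemma 4 to the tuples $(i,b,\mathbf M_1,\ldots,\mathbf M_R)$, associating with each the set of $n$ for which
$$g_i(x_0)-x_0\ge D.\tag{4}$$

For each $n$ that receives a tuple we run the construction below. Its tokens are the numbers $a\in[S,2S)$. Token $a$ enumerates a set $V_a$, initially $\{2n\}$, and *holds* the numbers enumerated so far. All other sets $V_a$ are empty. A clock advances at each test and each creation of a marker. The marker created at time $s$ is $2s+1$.

**Requests.** A request is made relative to a list $J_1,\ldots,J_d$ of blocks, ordered from highest to lowest, with repetitions allowed. It names a set $G$ of $2^d$ tokens and calls $\mathrm{Search}(d,G)$. Its marker and answer are those of this outermost call. Each request keeps a *record* of grammars, initially empty and shared by all its subcalls.

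**begin** {$\mathrm{Search}(j,G)$, where $\mathrm{card}(G)=2^j$}

1. Create a marker, at time $s_0$ say. Give each token of $G$ this marker and everything held by the other tokens of $G$. Call their common set $F_0$.
2. If $j=0$, put $F=F_0$. Otherwise split $G$ into two equal halves and call $\mathrm{Search}(j-1,\cdot)$ on one half and then on the other. Afterwards give each token of $G$ everything held by the others, and call their common set $F$.
3. Advance the clock, to $s$ say. Call $q<B$ *visible* if $F_0\subseteq W_q^{\psi,s}\subseteq F$. Append to the record the visible grammars that are not yet on it. If it now has more than $R$ entries, abandon the whole request. We then say that the request *overflows*.
4. Look for a visible $q\notin J_1\cup\cdots\cup J_j$ with the following property: if $q$ is entry $r$ of the record, then $\mathbf M_r$ outputs $q$, within $s$ steps, on some $T^q[t]$ with $s_0\le t\le s$. Return such a $q$ if there is one. Otherwise go to step 2.

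**end** {$\mathrm{Search}(j,G)$}

**Claim 17** *Suppose $q$ is visible during a call, possibly in a subcall, and again during a call that starts after the first is over. Then, when the second call starts, one of its tokens holds the marker of the first. In particular, requests obey $(*)$.*

*Proof.* The marker of the first call belongs to the set $F_0$ of that call and of all its subcalls. So it has appeared in $W_q^\psi$, and it must belong to a set $F$ formed during the second call. Every such set consists of numbers held by the tokens of the second call at its start, together with markers created later. ∎

**Rounds.** The construction has rounds $\rho=0,\ldots,E-1$. Before round $\rho$, the remaining tokens form disjoint *squads* of size $u_\rho$. Each squad is *credited* with $\ell_\rho$ different answers, all in $[x_0,B)$. Initially the squads are singletons. The *signature* of a squad is the list of blocks of its credited answers, from highest to lowest, with repetitions.

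**begin** {Round $\rho$}

1. Combine squads of equal signature, $w_\rho$ at a time, into new squads. Discard the squads left over.
2. Divide each new squad into $u_\rho$ teams of $w_\rho$ tokens. On each team in turn, run the strategy of Lemma 16 for $k=2^{\ell_\rho}$ until it has $w_\rho/2$ different answers. Make the requests relative to the common signature of the old squads.
3. Discard a new squad as soon as one of its requests overflows or returns an answer below $x_0$. Credit every other new squad with its new answers and with the credits of its old squads.

**end** {Round $\rho$}

Different squads of one round have never exchanged markers. By Claim 17, no grammar has been visible for two of them. Different teams likewise obtain different new answers. The new answers lie outside the blocks of the signature, so they differ from the inherited credits. A surviving squad therefore has $w_\rho\ell_\rho+u_\rho w_\rho/2=\ell_{\rho+1}$ different credits, as required.

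**Choice of a tuple.** The sets $V_a$ are uniformly r.e., so there is a $K$ with $\min_\psi(V_a)<K(a+1)$ for all $a$. Fix $b=2K$. In any construction with this $b$, the language of every token has a $\psi$-grammar below $B$.

Since 2 fails for $\gamma=1-1/(4\ell)$, we can fix an $i$ with $g_i(x)-x>x^\gamma$ for infinitely many $x$. For such an $x\ge1$, choose $n$ with $Rx\le S<2Rx$. As $g_i$ is increasing,
$$g_i(x_0)-x_0\ge g_i(x)-x>(S/(2R))^\gamma,$$
and the last quantity is at least $D$ when $x$ is large. So (4) holds for infinitely many $n$.

For $1\le r\le R$, define a machine $\mathbf A_r$ as follows. It waits for the first even number $2n$ in its text and simulates the construction for $n$. It outputs entry $r$ of the record of the request in progress, or $0$ if there is none.

Let $\mathcal L_r$ be the class of all languages that $\mathbf A_r$ identifies within $g_i$. By 1, some machine $\mathbf M_r$ minimally identifies $\mathcal L_r$. Infinitely many $n$ receive the tuple $(i,b,\mathbf M_1,\ldots,\mathbf M_R)$. Consider any such $n$.

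**Claim 18** *Every request returns an answer or overflows.*

*Proof.* Otherwise some call $\mathrm{Search}(j,G)$ runs forever although all its subcalls return. Its tokens enumerate a common language $L$, the union of its successive sets $F$. Let $p=\min_\psi(L)$. Then $p<B$.

Every grammar $q<B$ for $L$ is visible at almost all tests of this call. Indeed, it eventually enumerates $F_0$. At a test at time $s$, the elements of $L-F$ are markers not yet created, and these exceed $s$, so $W_q^{\psi,s}\subseteq F$.

Such a $q$ thus becomes entry $r$ of the record for some $r\le R$. The request never ends, so $\mathbf A_r$ converges to $q$ on every text for $L$. Consequently,
$$q\le g_i(p)\ \Longrightarrow\ L\in\mathcal L_r\ \Longrightarrow\ \mathbf M_r\text{ converges to }p\text{ on }T^q.\tag{5}$$
Apply (5) with $q=p$. Step 4 would eventually succeed unless $p\in J_1\cup\cdots\cup J_j$. So $p$ lies in this union, and in particular $j>0$.

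In each pass through step 2, the second half of $G$ starts without the marker of the call on the first half. By Claim 17, the two subcalls return different grammars. Hence some pair $q_0\ne q_1$ is returned in infinitely many passes.

Let $q$ be either of these two grammars, and let $r$ be its place in the record. At arbitrarily late times $s$, the set $W_q^{\psi,s}$ lies within $L$ and includes the set $F$ of the preceding pass. Therefore $W^\psi_q=L$. The starting times of the subcalls tend to infinity, so $\mathbf M_r$ outputs $q$ infinitely often on $T^q$.

Since our call never returns, it follows that $q\in J_1\cup\cdots\cup J_j$. Since a subcall returned $q$, it is outside $J_1\cup\cdots\cup J_{j-1}$. Thus $q_0,q_1\in J_j$. This is the lowest of the blocks $J_1,\ldots,J_j$, and $p\le q_0$, so $p\in J_j$ as well.

Now take $q=\max(q_0,q_1)$. By (4), and since $p\ge x_0$, we have $p<q<p+D\le g_i(p)$. By (5), $\mathbf M_r$ converges to $p$ on $T^q$. But it outputs $q$ infinitely often on that text, a contradiction. ∎

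All $E$ rounds are therefore completed.

**Claim 19** *If $n$ is large enough, at least $S/2$ tokens survive all rounds.*

*Proof.* Consider one round. There are at most $m^\ell$ signatures, so step 1 discards at most $um^\ell$ tokens. No grammar is visible for two squads. Hence at most $B/R$ squads overflow, and at most $x_0$ squads receive an answer below $x_0$. The loss over all rounds is at most
$$Eu\,(m^\ell+B/R+S/R)\le Eu\,m^\ell+S/4.$$
Here $E,u,\ell$ are fixed, and $m^\ell=O(\sqrt S)$. ∎

The surviving squads have $E/2$ credits per token, and all these credits are different grammars below $B$. For large $n$ their number is at least $(4b+1)S/4>B$. This contradiction proves Theorem 13. ∎

## 6 A Variant of Minimal Identification

Generalizing a criterion of Kinber [11], Jain and Sharma also considered learners that must reach a correct program of a prescribed rank.

**Definition 20** [10] Let $h$ be a positive recursive function. A class is in $h$-$\mathbf{Min}_\psi$ if some machine converges, on each member $f$, to the $h(\min_\psi(f))$-th smallest $\psi$-program for $f$. The collection $h$-$\mathbf{TxtMin}_\psi$ is defined in the same way with texts and grammars.

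They asked how the unions of these collections over $h$ compare with $\mathbf{Mex}$ and $\mathbf{TxtMex}$. The answer is the same in every system.

**Theorem 21** *For every acceptable $\psi$,*
$$\bigcup_h h\text{-}\mathbf{Min}_\psi\subset\mathbf{Mex}\quad\text{and}\quad\bigcup_h h\text{-}\mathbf{TxtMin}_\psi\subset\mathbf{TxtMex},$$
*where $h$ ranges over all positive recursive functions.*

*Proof of Theorem 21.* The inclusions follow by padding, as in Propositions 70 and 71 of [10]: from $x$ one can compute $h(x)$ different programs equivalent to $x$. For strictness we find one bound that works for all $h$. We treat languages first.

Given $e=\langle j,k\rangle$ and $x$, run the following procedure with oracle $\emptyset'$. Compute $\varphi_k(x)$, and search for the final output $y$ of the $j$-th machine on $T^x$. Then enumerate, one at a time, the $q\le y$ with $W^\psi_q\ne W^\psi_x$, until exactly $\varphi_k(x)$ numbers in $[0,y]$ remain. If the procedure halts, let $Y(e,x)$ be the set of these remaining numbers.

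By the parametric recursion theorem, there is a recursive $d$ such that $\psi_{d(e,x)}$ is the copy of $\psi_x$ guarded by
$$\text{“it is not the case that }Y(e,x)\text{ is defined and contains }d(e,x)\text{”}.$$
Put $r(x)=x+\max\{d(e,x')\mid e,x'\le x\}$.

Suppose the $j$-th machine $\varphi_k$-$\mathbf{TxtMin}_\psi$-identifies an infinite language $L$, and $x=\min_\psi(L)\ge e$. Then $Y(e,x)$ is exactly the set of grammars for $L$ that are at most the final output $y$. If $d(e,x)$ belonged to this set, its guard would fail and it would enumerate a finite set, which is impossible. So the guard holds, and $d(e,x)$ is a grammar for $L$ outside $Y(e,x)$. Hence $y<d(e,x)\le r(x)$.

By Lemma 3(a), every class of infinite languages in any $h$-$\mathbf{TxtMin}_\psi$ is therefore in $r$-$\mathbf{TxtMex}_\psi$. Let $t$ be a non-decreasing bound that majorizes translations in both directions between $\varphi$ and $\psi$. Then
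$$r\text{-}\mathbf{TxtMex}_\psi\subseteq(t\circ r\circ t)\text{-}\mathbf{TxtMex}_\varphi.$$
Theorem 8 gives a class of infinite languages in $\mathbf{TxtMex}$ that lies outside the right-hand side.

For functions, feed the machine the initial segments of $\psi_x$ and enumerate the $q\le y$ with $\psi_q\ne\psi_x$. This condition is again r.e. in $\emptyset'$, and the rest of the argument is the same. ∎

## 7 Conclusion

In arbitrary acceptable systems, any recursive allowance of extra program size can be made worthless. In Kolmogorov numberings this is possible, for increasing bounds, exactly up to $O(x)$ for functions and up to $x+O(x^\gamma)$ with $\gamma<1$ for languages. The proofs suggest a reason for the difference. Programs that disagree about a function value never agree again, whereas enumerations of a language can separate and rejoin infinitely often.

Two questions remain open. First, the exponent in Corollary 14 depends on $\psi$, and our upper and lower estimates for it in terms of translation constants are far apart. Second, the necessity part of Theorem 13 assumes increasing bounds. For bounds whose excess $g(x)-x$ is large only on a sparse set, we expect the criterion to involve the density of that set.

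## References

[1] A. Ambainis, J. Case, S. Jain, and M. Suraj. Parsimony hierarchies for inductive inference. *Journal of Symbolic Logic*, 69:287–327, 2004.

[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] J. Case and Chi. Machine learning of nearly minimal size grammars. Manuscript, 1986. Cited after [10].

[4] K. Chen. Tradeoffs in inductive inference of nearly minimal sized programs. *Information and Control*, 52:68–86, 1982.

[5] R. Freivalds. Minimal Gödel numbers and their identification in the limit. *Lecture Notes in Computer Science*, 32:219–225, 1975.

[6] R. Freivalds. Inductive inference of minimal programs. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, pages 3–20, 1990.

[7] R. Freivalds and S. Jain. Kolmogorov numberings and minimal identification. *Theoretical Computer Science*, 188:175–194, 1997.

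[8] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[9] S. Jain. An infinite class of functions identifiable using minimal programs in all Kolmogorov numberings. *International Journal of Foundations of Computer Science*, 6:89–94, 1995.

[10] S. Jain and A. Sharma. Program size restrictions in computational learning. *Theoretical Computer Science*, 127:351–386, 1994. Statement numbers refer to the version dated March 11, 2007.

[11] E. B. Kinber. A note on limit identification of c-minimal indices. *Elektronische Informationsverarbeitung und Kybernetik*, 19:459–463, 1983.

[12] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[13] C. P. Schnorr. Optimal enumerations and optimal Gödel numberings. *Mathematical Systems Theory*, 8:182–191, 1974.

[14] A. Shekhovtsov and G. Zakharov. Enumerating complexity revisited. Electronic Colloquium on Computational Complexity, Report TR23-201, 2023.

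[15] R. M. Solovay. On random r.e. sets. In *Non-Classical Logics, Model Theory and Computability*, pages 283–307. North-Holland, 1977.

[16] N. K. Vereshchagin. Kolmogorov complexity of enumerating finite sets. *Information Processing Letters*, 103:34–39, 2007.
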